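# Adaptive Beamforming with Large Uncalibrated Arrays: Exact SINR Limits and a Collective Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Beamformers based on spiked covariance models need an accurate steering vector, and they discard sources that lie below the eigenvalue detection threshold. We determine what can be achieved by a uniform linear array with unknown independent sensor gains (uniform phases or complex Gaussian) and a noisy steering vector. The numbers of sensors $N$ and snapshots $n$ grow with $N/n\to c$. The sources are Gaussian, weak at each sensor and of bounded correlation energy, but may be closely spaced and grow in number. We show that the best signal-to-interference-plus-noise ratio (SINR) of any beamformer is asymptotically that of a calibrated array with explicitly inflated noise. A polynomial-time algorithm approaches this limit without knowing the source directions or powers. For widely spaced sources of powers $p_i$, the phase transition occurs at $\sum_i p_i^2=c$, so individually undetectable interferers can jointly calibrate the array. For unknown phases and $m\approx N^\alpha$ equal-power sources in random directions, $0<\alpha<1$, the same threshold is sharp for fully blind calibration. In that setting a polynomial-time method succeeds at $\min(m,\sqrt N)$ times the threshold, and a low-degree polynomial lower bound matches this exponent.

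**Index Terms**—Robust beamforming, self-calibration, spiked covariance model, phase transition, statistical-computational gap.

## I. INTRODUCTION

A minimum variance distortionless response (MVDR) beamformer [2] has two inputs: a covariance matrix and a steering vector. When snapshots are about as numerous as sensors, the first is hard to estimate. Yang, McKay and Couillet [1] treated this problem with a spiked covariance model and derived eigenvalue shrinkage weights tailored to the MVDR objective. Their solution has two stated limitations. It takes the steering vector as exact. It also ignores spikes weaker than $\sqrt c$, whose sample eigenvectors are uninformative [3], [4].

The two limitations are related. Robust beamformers such as [5], [6] guard against a steering error of given size. But when that error comes from unknown sensor gains, every source passes through the same gains, and each interferer carries information about the desired steering vector. The basic question is how much SINR can be recovered from this information.

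Self-calibration of linear arrays goes back to [7], and a similar idea is used in radio astronomy [8]. Efficient estimators are known for a fixed array as $n\to\infty$ [9]. Finite-sample bounds were obtained in [10], with prefactors that grow polynomially in $N$. Other work assumes a known generic sensing matrix, and uses spectral methods [11] or message passing with statistical-physics predictions [12], [13]. These results do not give the optimal SINR or the calibration threshold of a large array with $n\asymp N$.

We find both for weak sources (Assumption 1). The optimal SINR is that of a calibrated array, with known covariance, whose $k$th sensor has noise power $1/q_k$. The vector $q$ solves an explicit fixed-point equation. We give an algorithm that approaches this value, and prove that no beamformer exceeds it asymptotically, even if told all source directions and powers. We then remove the steering vector altogether. For random equal-power sources we obtain the sharp statistical threshold, together with matching exponents for an efficient algorithm and a low-degree lower bound.

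The closest mathematical results are the exact formulas for fixed-rank matrix estimation [14], [15] and phase synchronization [16]. Our one-source Gaussian formula is a known case of that theory. In our setting the rank can grow almost linearly in $N$, the source constellation is unknown, and the order parameter has one coordinate per sensor. The converse adapts the idea of [17], which proves optimality by integrating an algorithm's error through an information identity. The low-degree bound starts from the cumulant inequality of [18].

## II. BACKGROUND

### A. Array signal model and beamforming with unknown gains

Let $a(\theta)=N^{-1/2}(e^{\mathrm ik\theta})_{k=1}^N$ be the nominal steering vector at electrical angle $\theta$. The snapshots are

$$x(j)=Ds(j)+w(j),\qquad j=1,\dots,n,$$

where $D=\operatorname{diag}(d)$ contains the unknown gains, $w(j)\sim\mathcal{CN}(0,I)$, and

$$s(j)\sim\mathcal{CN}(0,T),\qquad T=\sum_{i=1}^m p_i\,a(\theta_i)a(\theta_i)^H .$$

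Source 1 is the signal of interest. We allow $p_1=0$, which describes signal-free training. Write $X$ for the snapshots and $\Gamma=DTD^H$.

The receiver also has a presumed steering vector of quality $\gamma\ge0$,

$$b=\sqrt{\gamma N}\,Da(\theta_1)+e,\qquad e\sim\mathcal{CN}(0,I).$$

The variables $d,e,s(j),w(j)$ are independent. Our gain laws are circularly symmetric, so $e^{\mathrm ik\theta_1}$ can be absorbed into $d_k$. We therefore take $\theta_1=0$, $a=a(0)$ and $b=\sqrt\gamma\,d+e$.

Put $T_I=T-p_1aa^H$. The SINR of a beamformer $h\neq0$, per unit signal power, is

$$G(h)=\frac{|h^HDa|^2}{h^H(I+DT_ID^H)h}.$$

We set $G(0)=0$.

### B. Estimation of a single gain

Suppose one gain $d_1$ is observed through $y=\sigma d_1+\sqrt\sigma g$, with $g\sim\mathcal{CN}(0,1)$. Define

$$\eta(y,\sigma)=\mathbb E[d_1\mid y],\qquad F(\sigma)=\mathbb E|\eta(y,\sigma)|^2 .$$

For $d_1\sim\mathcal{CN}(0,1)$, we have $\eta=y/(1+\sigma)$ and $F=\sigma/(1+\sigma)$. For a uniform phase, $\eta=\varrho(2|y|)\,y/|y|$, where $\varrho=\mathrm I_1/\mathrm I_0$ is a ratio of modified Bessel functions.

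**Lemma 1.** *For both laws, $\eta$ is 1-Lipschitz in $y$. The function $F$ is increasing and concave, with $F(0)=0$, $F'(0)=1$ and $F(\infty)=1$.*

The phase case is analyzed in [16]. A short proof is included in Appendix A.

## III. OPTIMAL BEAMFORMING WITH AN UNCALIBRATED ARRAY

### A. The equivalent calibrated array

Define the correlation energy at sensor $k$ by $\Lambda_k=n\sum_l|T_{kl}|^2$.

**Assumption 1.**

a. $N,n\to\infty$ with $N/n\to c\in(0,\infty)$.

b. The $d_k$ are i.i.d., either uniform on the unit circle or $\mathcal{CN}(0,1)$.

c. For fixed $K>0$ and $\varepsilon\in(0,1/2)$, we have $\max_k\Lambda_k\le K$ and $\operatorname{tr}T\le N^{1/2-\varepsilon}$.

**Remark 1.** Condition c holds for any fixed number of sources of bounded power, however closely spaced. It also allows up to order $N^{1-2\varepsilon}$ widely spaced sources with $\sum_ip_i^2$ bounded. It excludes powers that diverge with $N$. The receiver knows the noise power, the gain law, $\gamma$, $K$ and $\varepsilon$.

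For $q\in[0,1]^N$ and $Q=\operatorname{diag}(q)$, let

$$M(q)=T(I+QT)^{-1},\qquad \nu_k(q)=n[T-M(q)]_{kk}=n[M(q)QT]_{kk}.$$

**Lemma 2.** *Under Assumption 1, for $\gamma>0$ the system*

$$q_k=F\big(\gamma+\nu_k(q)\big),\qquad k=1,\dots,N, \tag{1}$$

*has a unique solution $q^*\in(0,1]^N$.*

*Proof:* Given in Appendix A.

Define

$$\mathcal G(q)=a^H(T_I+Q^{-1})^{-1}a,\qquad G^*=\mathcal G(q^*). \tag{2}$$

This is the MVDR gain of a calibrated array with known covariance and noise powers $1/q_k^*$. We proceed in three steps:

1. Construct a beamformer whose gain approaches $G^*$.
2. Show that $G^*$ cannot be exceeded, and locate its phase transition.
3. Treat the case $\gamma=0$.

### B. Proposed algorithm

The algorithm predicts the field at each sensor from the other sensors. It then correlates the prediction with that sensor's output to estimate its gain. Small groups of sensors and snapshots are withheld at each level, so that a prediction is independent of the noise it multiplies.

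Let $\mathcal T$ be the convex set of positive semidefinite Toeplitz matrices satisfying Assumption 1.c.

---

**Algorithm 1** Self-calibrating beamformer of depth $R\ge2$

1. Let $S_0$ be the sample covariance of the first $n_0=\lceil n^{1-\varepsilon}\rceil$ snapshots. Let $\hat T$ be the Frobenius projection of $\gamma^{-1}\operatorname{diag}(b)^H(S_0-I)\operatorname{diag}(b)$ onto $\mathcal T$.

2. Put $L=R^3$ and $\beta_r=(L-R+r)/L$. Run the recursion
$$\sigma^{(0)}=\gamma\mathbf 1,\quad q^{(r)}=\beta_rF(\sigma^{(r)}),\quad \sigma^{(r+1)}=\gamma\mathbf 1+\beta_{r+1}\nu(q^{(r)}) \tag{3}$$
up to level $R$, with $\hat T$ in place of $T$. Denote the results by $\hat\sigma^{(r)},\hat q^{(r)}$, and the corresponding matrices $M$ by $\hat M^{(r)}$.

3. Assign each sensor independently and uniformly to one of the groups $\mathcal A_1,\dots,\mathcal A_L$. Divide the remaining snapshots into blocks $\mathcal B_1,\dots,\mathcal B_L$ of size $\lfloor(n-n_0)/L\rfloor$.

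4. For $\mathcal I,\mathcal J\subset\{1,\dots,L\}$ of size $L-R+r$, define $\mathrm{Cal}_r(\mathcal I,\mathcal J)\in\mathbb C^N$ as follows. It vanishes outside the groups indexed by $\mathcal I$. For $k\in\mathcal A_\ell$ with $\ell\in\mathcal I$, its entry is $\eta(y_k,\hat\sigma_k^{(r)})$. Here $y_k=\sqrt\gamma b_k$ if $r=0$, and otherwise
$$y_k=\sqrt\gamma b_k+\sum_{\ell'\in\mathcal J}\sum_{j\in\mathcal B_{\ell'}}\overline{\hat s_k(j)}\,x_k(j),$$
$$\hat s(j)=\hat M^{(r-1)}\operatorname{diag}\big(\mathrm{Cal}_{r-1}(\mathcal I\setminus\ell,\mathcal J\setminus\ell')\big)^Hx(j).$$

5. Let $\hat d$ be $\mathrm{Cal}_R$ applied to all groups and blocks. Output
$$\hat h=\operatorname{diag}(\hat d)\,(I+\hat T\hat Q^{(R)})^{-1}a.$$

---

For fixed $R$, the cost is one convex program and a bounded number of matrix operations.

**Theorem 1.** [Achievable SINR] *Let Assumption 1 hold and fix $\gamma,\delta>0$. For all sufficiently large fixed $R$, independently of $T$,*

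$$\limsup_{N\to\infty}\mathbb E|G(\hat h)-G^*|\le\delta,\qquad \limsup_{N\to\infty}\frac1N\Big|\mathbb E\|\hat d-d\|^2-\sum_k(1-q_k^*)\Big|\le\delta .$$

*Proof:* Given in Appendix B.

### C. Optimality and the collective phase transition

**Theorem 2.** [Exact limit] *Let Assumption 1 hold and fix $\gamma>0$. Then*

$$\sup_h\mathbb E\,G(h)=G^*+o(1),$$

*where the supremum is over all measurable functions of $(b,X)$, which may also depend on all source directions and powers. Moreover,*

$$\mathbb E\big\|d-\mathbb E[d\mid b,X]\big\|^2=\sum_k(1-q_k^*)+o(N). \tag{4}$$

*Proof:* Given in Appendix C.

**Remark 2.** The Toeplitz structure is used only to estimate $T$. If $T$ is supplied, Theorems 1 and 2 hold for any array whose nominal steering vectors have entries of modulus $N^{-1/2}$.

**Corollary 1.** [Phase transition] *Let Assumption 1 hold, and fix $\gamma,\delta>0$.*

a. *If $\max_k\Lambda_k\le1-\delta$, then $G^*\le\max_kq_k^*\le\gamma/\delta$.*

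b. *If $\min_k\Lambda_k\ge1+\delta$, then $\min_kq_k^*$ and $G^*$ exceed a positive constant that does not depend on $\gamma$ or $N$.*

c. *Suppose the sources are widely spaced, meaning that $N$ times their least angular separation tends to infinity. Then $\Lambda_k=c^{-1}\sum_ip_i^2+o(1)$ uniformly in $k$. Also $G^*=q+o(1)$, where the scalar $q$ solves*

$$q=F\Big(\gamma+\frac1c\sum_{i=1}^m\frac{p_i^2q}{1+p_iq}\Big). \tag{5}$$

*Proof:* Given in Appendix A.

For widely spaced sources with $\sum_ip_i^2$ above $c$, an arbitrarily small fixed $\gamma$ thus yields a fixed fraction of the full array gain. Every $p_i$ may lie far below $\sqrt c$. The solution of (5) increases with each $p_i$, so in this regime a stronger interferer improves the optimal SINR.

### D. Scenario with no presumed steering vector

**Assumption 2.** Assumption 1.a holds, $\gamma=0$, and the gains are independent uniform phases. There are $m$ sources of equal power $p$, with independent uniform angles. The values $m$ and $p$ are known. Put $\Lambda=nmp^2/N$.

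A linear phase ramp in $d$ cannot now be distinguished from a rotation of all angles. We therefore measure a calibration $h$ by its peak beam gain,

$$\Omega(h)=\max_\theta\frac{|h^HDa(\theta)|^2}{\|h\|^2}\in[0,1].$$

**Theorem 3.** [Sharp blind threshold] *Under Assumption 2, let $1\le m\le N^\alpha$ for a fixed $\alpha<1$, and let $\Lambda$ be fixed. If $\Lambda<1$, every estimator satisfies $\mathbb E\,\Omega\to0$. If $\Lambda>1$, some estimator satisfies $\liminf\mathbb E\,\Omega>0$.*

*Proof:* Given in Appendix D.

That estimator takes exponential time. To study efficient methods, consider the simplest gain products that a phase ramp leaves unchanged:

$$\chi_{\mathbf k}=d_{k_1}d_{k_2}\bar d_{k_3}\bar d_{k_4},\qquad k_1+k_2=k_3+k_4 .$$

Let $\mathcal K$ be the set of such quadruples with distinct entries. A calibration with $\Omega\to1$ estimates these products with vanishing average error, while the zero estimate has error 1.

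**Theorem 4.** [Computational exponent] *Under Assumption 2, let $m=\lfloor N^\alpha\rfloor$ and $\Lambda=N^\lambda$, with $\alpha\in(0,1)$ and $\lambda$ fixed. Put $\lambda_c=\min(\alpha,1/2)$.*

a. *If $\lambda>\lambda_c$, a randomized polynomial-time algorithm achieves $\Omega\to1$ in probability.*

b. *If $\lambda<\lambda_c$, there is $\delta>0$ such that*
$$\frac1{|\mathcal K|}\sum_{\mathbf k\in\mathcal K}\ \inf_{\deg f\le N^\delta}\mathbb E|\chi_{\mathbf k}-f(X)|^2\ge1-O(1/N),$$
*where $f$ ranges over complex polynomials in $\operatorname{Re}X$ and $\operatorname{Im}X$.*

*Proof:* Given in Appendix E.

For $\alpha>1/2$, part a succeeds with individual powers polynomially smaller than $\sqrt c$. Part b is the standard low-degree evidence of hardness. It is not a lower bound against all polynomial-time algorithms.

## IV. NUMERICAL EXAMPLES

The following values are evaluations of (5), not simulations. Take Gaussian gains and $m$ widely spaced sources of power $p$. Letting $N\to\infty$ and then $\gamma\downarrow0$ gives

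$$G^*\to\frac{(mp^2-c)_+}{mp^2+cp}.$$

For $m=1$ this is the classical squared overlap between a sample eigenvector and its spike [4], which is the quantity $s_i$ in [1].

For $n=2N$ and $p=1/2$, each source is below the threshold $\sqrt c\approx0.71$:

| Sources $m$ | 1 | 2 | 3 | 6 | 20 |
|---|---|---|---|---|---|
| Optimal gain | 0 | 0 | 0.25 | 0.57 | 0.86 |

No sample eigenvalue separates from the noise in these examples. The rule of [1], supplied with $b$, then reduces to the matched filter $h=b$. Its limiting gain is $\gamma/(1+\gamma)$, which tends to zero with $\gamma$.

## V. CONCLUSION

Under Assumption 1, unknown gains and limited training together act as an inflation of sensor noise, given by (1). The resulting SINR is optimal over all beamformers and can be approached in polynomial time. For widely spaced sources, its phase transition depends on the sum of the squared powers.

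Diverging interferer powers, mutual coupling and direction-dependent errors are not covered. It also remains to determine the constant in the efficient blind threshold, and to reduce the large constant in the cost of Algorithm 1.

## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2 AND COROLLARY 1

We use two standard facts about a vector observed in standard complex Gaussian noise at SNR $\sigma$. Both also hold conditionally on other observations. First, the derivative of the mutual information in $\sigma$ is the minimum mean-square error (MMSE) [19]. Second, let $\Sigma_{\mathbb R}$ and $\kappa_3$ be the posterior covariance and third cumulant tensor in real coordinates. The stochastic localization equations [20], [21] give

$$\frac{d}{d\sigma}\mathbb E\operatorname{tr}\Sigma_{\mathbb R}=-2\,\mathbb E\operatorname{tr}\Sigma_{\mathbb R}^2,\qquad 
\frac{d}{d\sigma}\mathbb E\operatorname{tr}\Sigma_{\mathbb R}^2=2\,\mathbb E\big(\|\kappa_3\|^2-2\operatorname{tr}\Sigma_{\mathbb R}^3\big). \tag{6}$$

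*Lemma 1.* The Gaussian case is explicit. For phases, the MMSE is $1-F$ and is at most $1/(1+\sigma)$. Together with (6), this gives monotonicity and the stated values.

At $x=2|y|>0$, the eigenvalues of $\Sigma_{\mathbb R}$ are $u=\varrho/x$ and $v=\varrho'=1-u-\varrho^2$, and $\|\kappa_3\|^2=v'^2+3u'^2$. Since $\mathrm I_2/\mathrm I_0=1-2u$,

$$z:=u-v=\varrho^2-\mathrm I_2/\mathrm I_0 .$$

The power series coefficients of $\mathrm I_0\mathrm I_2$ and $\mathrm I_1^2$ have ratios $(j+1)/(j+2)$, $j\ge0$. Hence $0<z\le\varrho^2/2$. Also $v<u\le1/2$, so the Jacobian $2\Sigma_{\mathbb R}$ of $\eta$ has norm at most 1.

We have $u'=-z/x$ and $v'=z/x-2\varrho v$. The function $H=x^2v$ therefore satisfies $H(0)=0$ and $H'=H(1/x-2\varrho)+\varrho$. At a first point with $H=1$ we would have $x\varrho=x^2u>1$, and so $H'<0$. This is impossible, so $H<1$, or equivalently $\varrho^2v<u^2$. Consequently

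$$v'^2+3u'^2=\frac{4z^2u^2}{\varrho^2}-4zuv+4\varrho^2v^2\le2zu^2-4zuv+4u^2v=2(u^3+v^3)-2vz^2 .$$

By (6), $F''\le0$. ∎

*Lemma 2.* With $Y=T^{1/2}QT^{1/2}$,

$$T-M(q)=T^{1/2}Y(I+Y)^{-1}T^{1/2}.$$

Thus $\nu$ is monotone, $0\le\nu_k(q)\le\Lambda_k\max_lq_l$, and $\nu(\beta q)\ge\beta\nu(q)$ for $\beta\in[0,1]$. Concavity also gives $F(\beta\sigma)\ge\beta F(\sigma)$.

Equip $(0,1]^N$ with the complete metric $\operatorname{dist}(q,q')=\max_k|\log(q_k/q_k')|$. For $0\le\nu\le K$ and $r\ge0$, Jensen's inequality gives

$$\frac{\gamma+e^{-r}\nu}{\gamma+\nu}\ge e^{-rK/(\gamma+K)} .$$

So for every $t\in[0,1]$, the map $q\mapsto F(\gamma+t\nu(q))$ is a contraction with constant $K/(\gamma+K)$. Call its fixed point $q(\gamma,t)$, so that $q^*=q(\gamma,1)$. ∎

We record two consequences. The map is Lipschitz in $(\gamma,t)$, uniformly in $N$, when $\gamma$ is bounded away from zero. Hence so is $q(\gamma,t)$. Also, each step of (3) differs from the map with $t=1$ by $O(R^{-2})$ in this metric. Therefore

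$$\operatorname{dist}(q^{(R)},q^*)\to0\quad\text{as }R\to\infty,\text{ uniformly in }N\text{ and }T. \tag{7}$$

*Corollary 1.* Part a follows from $F(\sigma)\le\sigma$ and $\nu_k\le\Lambda_k\max_l q_l$.

For part b, put $z=\min_kq_k^*$. Then $\nu_k(q^*)\ge\nu_k(z\mathbf 1)\ge z\Lambda_k/(1+z\|T\|)$, and so

$$z\ge F\Big(\frac{(1+\delta)z}{1+z\|T\|}\Big).$$

Since $F'(0)=1$ and $\|T\|^2\le KN/n$, this bounds $z$ below. Moreover $G^*\ge(\|T\|+1/z)^{-1}$.

For part c, let $A$ have columns $a(\theta_i)$, and let $P=\operatorname{diag}(p_i)$. The large sieve inequality [22] gives $\|A^HA-I\|\to0$. Hence $Y=P^{1/2}A^HAP^{1/2}$ lies between $(1\pm o(1))P$. For scalar $q$,

$$T-M(q\mathbf 1)=AP^{1/2}\,qY(I+qY)^{-1}P^{1/2}A^H .$$

Operator monotonicity gives $\nu_k(q\mathbf 1)=(1+o(1))c^{-1}\sum_ip_i^2q/(1+p_iq)$, uniformly in $k$. The formula for $\Lambda_k$ follows in the same way from $T^2=AP^{1/2}YP^{1/2}A^H$. Contraction now gives $\operatorname{dist}(q^*,q\mathbf 1)\to0$ for the solution of (5). Finally $\|T_Ia\|\to0$, so $G^*=q+o(1)$. ∎

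## APPENDIX B
## PROOF OF THEOREM 1

Fix $R$. Write $\xi\prec\zeta$ if every fixed moment norm of $\xi$ is $O(N^\delta\zeta)$ for every $\delta>0$, uniformly in any indices. This relation is preserved by products and by maxima over polynomially many indices. Call $\xi$ *small* if $\xi\prec N^{-\delta}$ for some $\delta>0$. For vectors, write $\xi\approx\xi'$ if their entries are $\prec1$ and $N^{-1/2}\|\xi-\xi'\|$ is small.

For $T\in\mathcal T$ we have $0\preceq M\preceq T$ and $(I+QT)^{-1}=I-QM$. Thus $T$ and $M$ have Frobenius norm $O(1)$, rows and columns of norm $O(N^{-1/2})$, and entries at most $N^{-1/2-\varepsilon}$ in modulus. We repeatedly use

$$\big\|([AB]_{kk})_k\big\|\le\|A\|_F\max_k\|Be_k\|,\qquad \|B\operatorname{diag}\xi\|_F\le\|\xi\|\max_k\|Be_k\|, \tag{8}$$

and their transposes, where $e_k$ is the $k$th coordinate vector.

*Step 1: estimation of $T$.* Let $Y$ be the matrix projected in Algorithm 1. By Carathéodory's theorem, each member of $\mathcal T$ is a nonnegative combination of matrices $a(\theta)a(\theta)^H$, with total weight equal to its trace. The projection inequality gives

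$$\|\hat T-T\|_F^2\le\operatorname{tr}\big[(Y-T)(\hat T-T)\big]\le2N^{1/2-\varepsilon}\sup_\theta|a(\theta)^H(Y-T)a(\theta)| .$$

Given $(d,b)$, the mean of $Y$ is $ZTZ^H$, where $Z=\operatorname{diag}(\bar b_kd_k/\sqrt\gamma)$ has independent entries of mean 1. For fixed $\theta$, the sampling fluctuation of the quadratic form is $\prec n_0^{-1/2}$. Moment bounds for independent sums give

$$|a(\theta)^HT(Z-I)^Ha(\theta)|\prec N^{-1/2},\qquad\|T^{1/2}(Z-I)^Ha(\theta)\|^2\prec\operatorname{tr}T/N .$$

By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $N$ is at most twice its maximum on a uniform grid of $8N$ points. Hence $\|\hat T-T\|_F^2\prec N^{-\varepsilon/2}$.

Changing $T$ to $\hat T$ changes $M$ by $(I+\hat TQ)^{-1}(\hat T-T)(I+QT)^{-1}$. Changing $q$ to $\hat q$ changes it by $-M(\hat q)(\hat Q-Q)M(q)$. By (8) and induction, $\hat\sigma^{(r)}\approx\sigma^{(r)}$, $\hat q^{(r)}\approx q^{(r)}$, and $\|\hat M^{(r)}-M(q^{(r)})\|_F$ is small. Here the unhatted quantities come from (3) with the true $T$, and are deterministic.

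*Step 2: the recursion.* We prove the following by induction on $r$.

> Each output $\hat d=\mathrm{Cal}_r(\mathcal I,\mathcal J)$ satisfies $\hat d\approx\tilde d$. The vector $\tilde d$ vanishes outside the groups in $\mathcal I$, and inside them
> $$\tilde d_k=\eta\Big(\sigma_k^{(r)}d_k+\sqrt{\sigma_k^{(r)}}\,g_k,\ \sigma_k^{(r)}\Big).$$
> Given the group assignment, the $g_k$ within any one group are i.i.d. $\mathcal{CN}(0,1)$ and independent of $d$.

For $r=0$, take $g=e$. Suppose the claim holds at level $r$, and put $q=q^{(r)}$. For an output at that level, define

$$U=\operatorname{diag}(\overline{\hat d_k}\,d_k),\qquad V=\operatorname{diag}(|\hat d_k|^2),$$

and define $\tilde U,\tilde V$ likewise from $\tilde d$. For deterministic vectors $\phi_l$ in any Euclidean space,

$$\Big\|\sum_l(\tilde U_{ll}-q_l)\phi_l\Big\|+\Big\|\sum_l(\tilde V_{ll}-q_l)\phi_l\Big\|\prec\Big(\sum_l\|\phi_l\|^2\Big)^{1/2}. \tag{9}$$

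To see this, condition on the assignment. Both diagonal entries have mean $F(\sigma_l^{(r)})$ times the indicator that $l$ is included. Their fluctuations form at most $L$ sums of independent centered terms. The indicators are themselves independent, with mean $\beta_r$. The Marcinkiewicz–Zygmund inequality, applied to each of these sums, gives (9).

Now consider a call at level $r+1$, with one sensor group $\mathcal A$ and one snapshot block $\mathcal B$. Its subcall does not use $\mathcal B$. Condition on the assignment, $d$, $b$ and all snapshots outside $\mathcal B$. The pairs $(s_k(j),\hat s_k(j))$, $j\in\mathcal B$, are then i.i.d. Gaussian, with conditional moments

$$n\,\mathbb E\,\hat s_k\bar s_k=n[\hat MUT]_{kk},\qquad n\,\mathbb E|\hat s_k|^2=n[\hat M(UTU^H+V)\hat M]_{kk}. \tag{10}$$

By (8), we may replace $\hat M,U,V$ by $M=M(q),\tilde U,\tilde V$, up to $\approx$. By (9), each of

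$$n[M(\tilde U-Q)T]_{kk},\qquad n[M(\tilde V-Q)M]_{kk},\qquad\sqrt n\,\|T^{1/2}(\tilde U-Q)^HMe_k\|$$

is small. The first two are $\prec N^{-\varepsilon}$, and the third is $\prec N^{-1/4}$. Since $M(QTQ+Q)M=MQT$, both vectors in (10) are $\approx\nu(q)$.

The conditional fluctuations of $\sum_{j\in\mathcal B}\overline{\hat s_k}s_k$ and $\sum_{j\in\mathcal B}|\hat s_k|^2$ are $\prec T_{kk}^{1/2}$ and $\prec n^{-1/2}$, respectively. After summing over the blocks in $\mathcal J$, both sums are therefore $\approx\beta_{r+1}\nu(q)=\sigma^{(r+1)}-\gamma\mathbf 1$ on $\mathcal A$.

For $k\in\mathcal A$ we can write

$$y_k=\gamma d_k+\sqrt\gamma\,(b_k-\sqrt\gamma d_k)+d_k\sum_j\overline{\hat s_k(j)}s_k(j)+\Big(\sum_j|\hat s_k(j)|^2\Big)^{1/2}g_k' .$$

The predictions for $\mathcal A$ use none of that group's noise after the first $n_0$ snapshots. Conditioning on everything else shows that the $g_k'$, $k\in\mathcal A$, are i.i.d. $\mathcal{CN}(0,1)$ and independent of $(d,b)$. If a prefactor vanishes, we use an auxiliary Gaussian variable. Replace both sums by $\sigma_k^{(r+1)}-\gamma$, using $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. Then apply $\eta$, which is 1-Lipschitz in $y$ and $|y|$-Lipschitz in $\sigma$. This completes the induction.

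*Step 3: performance.* At level $R$ all sensors are included. With $q=q^{(R)}$, the claim gives

$$\mathbb E\|\hat d-d\|^2=\sum_k(1-q_k)+o(N),\qquad\sum_k\big|\mathbb E|\hat d_k|^2-q_k\big|=o(N). \tag{11}$$

The vector $f=(I+TQ)^{-1}a=a-MQa$ has entries $O(N^{-1/2})$, and its estimated version differs from it by a vector of small norm. By (9), the quantities

$$\hat h^HDa-f^HQa,\qquad\|\hat h\|^2-f^HQf,\qquad\|T_I^{1/2}(D^H\hat h-Qf)\|$$

are small. Also $f^HQf$ is bounded away from zero. The vector $Qf=(T+Q^{-1})^{-1}a$ is proportional to $(T_I+Q^{-1})^{-1}a$. Hence $G(\hat h)-\mathcal G(q)\to0$ in probability. The bound $G\le\|Da\|^2$ gives convergence in $L^1$.

Finally, $\mathcal G\le1$ and $|\log\mathcal G(q)-\log\mathcal G(q^*)|\le\operatorname{dist}(q,q^*)$. The theorem follows from (7) and (11). ∎

We need one further consequence. Define

$$Y_0=T^{1/2}D^HDT^{1/2},\qquad Y_1=T^{1/2}UT^{1/2},\qquad Y_2=T^{1/2}VT^{1/2}.$$

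Then

$$\|Y_0-T\|_F\quad\text{and}\quad\|Y_i-T^{1/2}QT^{1/2}\|_F\ \ (i=1,2)\quad\text{are small}. \tag{12}$$

Indeed, $\|T^{1/2}\Delta T^{1/2}\|_F\le\|\Delta T\|_F$ for diagonal $\Delta$, so (8) lets us pass to $\tilde U,\tilde V$. Apply (9) with $\phi_l=T^{1/2}e_le_l^TT^{1/2}$, for which $\sum_l\|\phi_l\|_F^2\le N^{-2\varepsilon}$. The same moment bound handles $Y_0$.

## APPENDIX C
## PROOF OF THEOREM 2

Regard $T$ as known. Let $\mathsf I(\gamma)=\mathsf I(d;b,X)$, and let $\mathsf m(\gamma)$ be the left side of (4). Then $\mathsf I'=\mathsf m$. Let $\iota$ be the mutual information of the scalar channel, so that $\iota'=1-F$. Put

$$\Psi(Y)=\operatorname{tr}Y-\log\det(I+Y),\qquad\psi(q)=\Psi(T^{1/2}QT^{1/2}).$$

Differentiation gives $n\nabla\psi=\nu$.

*Step 1: information in one more snapshot.* Fix $t\in(0,1)$, and run Algorithm 1 on the first $j=\lfloor tn\rfloor$ snapshots. Set $\hat\Gamma=\hat DT\hat D^H$, where $\hat D=\operatorname{diag}(\hat d)$. The conditional information

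$$\Delta_j=\mathsf I\big(d;x(j+1)\mid b,x(1),\dots,x(j)\big)$$

is at most the expected relative entropy of $\mathcal{CN}(0,I+\Gamma)$ with respect to $\mathcal{CN}(0,I+\hat\Gamma)$. By the matrix inversion lemma, that relative entropy equals

$$\Psi(Y_0)-\Psi(Y_2)-\operatorname{tr}\big[(I+Y_2)^{-1}(Y_1Y_1^H-Y_2^2)\big].$$

The trace has modulus at most $\|Y_1-Y_2\|_F(\|Y_1\|_F+\|Y_2\|_F)$, and $\|\nabla\Psi(Y)\|_F\le\|Y\|_F$. Using (12), and then (7), we obtain

$$\Delta_{\lfloor tn\rfloor}\le\psi(\mathbf 1)-\psi(q(\gamma,t))+o(1). \tag{13}$$

Taking $\hat\Gamma=0$ shows that $\Delta_j=O(1)$ uniformly in $j$.

*Step 2: integration.* With $q=q(\gamma,t)$ and $z=t\nu(q)$, define

$$\Phi(\gamma,t)=\sum_k\big[\iota(\gamma+z_k)-z_k(1-q_k)\big]+tn\big[\psi(\mathbf 1)-\psi(q)\big].$$

The right side is stationary in $(q,z)$, and the fixed point is locally Lipschitz in $(\gamma,t)$. Hence

$$\partial_\gamma\Phi=\sum_k(1-q_k),\qquad\partial_t\Phi=n[\psi(\mathbf 1)-\psi(q)],\qquad\Phi(\gamma,0)=N\iota(\gamma).$$

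The chain rule for information, (13) and dominated convergence give

$$\mathsf I(\gamma)\le\Phi(\gamma,1)+o(N).$$

On the other hand, $\partial_t\Phi(\gamma_1,t)\le NK(1-F(\gamma_1))$. For any $\gamma_1>\gamma$, therefore,

$$\mathsf I(\gamma_1)\ge N\iota(\gamma_1)\ge\Phi(\gamma_1,1)-NK(1-F(\gamma_1)).$$

Subtracting,

$$\int_\gamma^{\gamma_1}\frac1N\Big[\sum_k(1-q_k(u,1))-\mathsf m(u)\Big]du\le K(1-F(\gamma_1))+o(1).$$

The integrand is bounded, and by Theorem 1 its negative part tends to zero pointwise. Since $\gamma_1$ is arbitrary, its integral over any fixed interval $[\gamma,\gamma+\delta]$ tends to zero. The function $\mathsf m$ is nonincreasing and $q(\cdot,1)$ is uniformly Lipschitz. Letting $\delta\downarrow0$ proves (4) for every $\gamma>0$.

*Step 3: arbitrary beamformers.* Fix $\delta\in(0,1)$. Let $\Sigma$ denote the complex posterior covariance of $d$. By (6), $\mathbb E\|\Sigma\|_F^2\le-\mathsf m'$. So there is $\gamma'\in[\gamma,\gamma+\delta]$, possibly depending on $N$, at which

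$$\mathbb E\|\Sigma\|_F^2\le N/\delta .$$

Give the receiver an additional independent Gaussian observation of $d$ that raises the total quality to $\gamma'$. Let $\mu$ be the resulting posterior mean and $D_\mu=\operatorname{diag}(\mu)$. Let $\hat d$ be the output of Algorithm 1 at the original quality $\gamma$, with $R$ large. By orthogonality and (4),

$$\mathbb E\|\mu-\hat d\|^2\le\mathbb E\|d-\hat d\|^2-\mathsf m(\gamma+\delta)\le O(\delta N)+o(N).$$

Together with (7) and (11), this gives

$$\sum_k\big|\mathbb E|\mu_k|^2-q_k^*\big|\le O(\sqrt\delta N)+o(N). \tag{14}$$

Let $h$ be any beamformer, normalized to unit norm. Conditioning on the data gives

$$\mathbb E|h^H(D-D_\mu)a|^2\le N^{-1}\mathbb E\|\Sigma\|_F\to0,$$

$$\mathbb E\|T_I^{1/2}(D-D_\mu)^Hh\|^2\le\mathbb E\|T_I\circ\Sigma\|_F\le N^{-1/2-\varepsilon}\,\mathbb E\|\Sigma\|_F\to0,$$

where $\circ$ is the entrywise product. Thus replacing $D$ by $D_\mu$ changes $G(h)$ by $o_P(1)$, uniformly over beamformers.

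Put $\phi=(T_I+Q^{*-1})^{-1}a$ and $\xi=Q^{*-1}\phi=a-T_I\phi$. Since $a=\xi+T_I\phi$, the Cauchy–Schwarz inequality gives

$$\frac{|h^HD_\mu a|^2}{1+\|T_I^{1/2}D_\mu^Hh\|^2}\le\|D_\mu\xi\|^2+\phi^HT_I\phi .$$

We have $\|\phi\|\le1$, and the rows of $T_I$ have norm $O(N^{-1/2})$. So $\xi_k=O(N^{-1/2})$. By (14), the right side has expectation

$$\phi^H(Q^{*-1}+T_I)\phi+O(\sqrt\delta)+o(1)=G^*+O(\sqrt\delta)+o(1).$$

Since $G(h)\le\|Da\|^2$ is uniformly integrable, the same upper bound holds for $\mathbb E\,G(h)$. Let $\delta\downarrow0$. Theorem 1 supplies the matching lower bound. ∎

## APPENDIX D
## PROOF OF THEOREM 3

Write $T_{kl}=r(k-l)$. For $s\ge1$,

$$n|r(s)|^2=\frac\Lambda N(1+\xi_s),\qquad\xi_s=\frac1m\sum_{i\ne i'}e^{\mathrm is(\theta_i-\theta_{i'})}.$$

The $\xi_s$ are orthogonal, with second moments at most 1. By the Rademacher–Menshov inequality, their partial sums up to $N$ are uniformly $O_P(\sqrt N\log N)$. Also $nr(0)^2=\Lambda m/N\to0$ and $\operatorname{tr}T=O(\sqrt m)$. Hence $\max_k|\Lambda_k-\Lambda|\to0$ in probability, and Assumption 1 holds with probability tending to one. The earlier results hold along every admissible sequence $T$, so we may apply them conditionally on the angles.

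*The case $\Lambda<1$.* Reveal the angles, and let $h$ be any unit-norm estimator. Choose a point $\hat\theta$ of the $8N$-point grid and a fourth root of unity $\omega$ to maximize $\operatorname{Re}(\omega h^HDa(\hat\theta))$. The maximum is at least $\sqrt{\Omega(h)}/3$. With $W=(\hat\theta,\omega)$,

$$\mathbb E\sqrt{\Omega(h)}\le3N^{-1/2}\,\mathbb E\big\|\mathbb E[d\mid X,W]\big\|. \tag{15}$$

Introduce an auxiliary $b$ of quality $\gamma>0$. The entropy of $W$ is at most $\log(32N)$. Since the MMSE decreases with quality,

$$\gamma\,\mathbb E\|d-\mathbb E[d\mid X,W]\|^2\ge\mathsf I(d;b\mid X,W)\ge\mathsf I(d;b\mid X)-\log(32N)\ge\gamma\,\mathsf m(\gamma)-\log(32N).$$

By (4) and Corollary 1.a, $\mathsf m(\gamma)\ge N(1-O(\gamma))-o(N)$. As $\gamma$ is arbitrary, the right side of (15) tends to zero.

*The case $\Lambda>1$.* Reserve a fraction $\zeta>0$ of the snapshots, with $(1-\zeta)\Lambda>1$. Let $S'$ be their sample covariance. Fix a small $\gamma>0$ and draw $\lceil e^{2\gamma N}\rceil$ independent $\mathcal{CN}(0,I)$ vectors. Run Algorithm 1 on the other snapshots with each vector in the role of $b$, and form $\hat\Gamma=\hat D\hat T\hat D^H$. Output the $\hat d$ that maximizes $\operatorname{tr}[\hat\Gamma(S'-I)]$.

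The likelihood ratio of $\mathcal{CN}(\sqrt\gamma d,I)$ to $\mathcal{CN}(0,I)$, evaluated at a sample of the former, is $\exp(\gamma N+O_P(\sqrt N))$. Apply rejection sampling with this ratio truncated at $e^{3\gamma N/2}$. This couples the list to a correctly distributed $b$ that belongs to the list with probability tending to one.

For that candidate, (12) gives

$$\operatorname{tr}(\hat\Gamma\Gamma)=\|Y_1\|_F^2+o_P(1)=\sum_{k,l}q_k^{(R)}q_l^{(R)}|T_{kl}|^2+o_P(1).$$

For large $R$, Corollary 1.b and (7) bound the sum below by a constant $3\delta_0>0$ that does not depend on $\gamma$.

Every candidate has $\|\hat\Gamma\|_F=O(1)$, because $|\hat d_k|\le1$. The Hanson–Wright inequality [23] gives, for $0<u\le1$ and a constant $c_1>0$,

$$\mathbb P\big(|\operatorname{tr}[\hat\Gamma(S'-I-\Gamma)]|>u\big)\le2e^{-c_1Nu^2}.$$

By a union bound, all scores are accurate to $O(\sqrt\gamma)$. For small $\gamma$, the selected candidate thus has $\operatorname{tr}(\hat\Gamma\Gamma)\ge\delta_0$ with probability tending to one.

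It remains to deduce a bound on $\Omega$. Put $u_k=\overline{\hat d_k}d_k$, $\pi(s)=\sum_l\bar u_{l+s}u_l$ and $\hat T_{kl}=\hat r(k-l)$. Then

$$\operatorname{tr}(\hat\Gamma\Gamma)=\sum_{|s|<N}\hat r(s)\,\overline{r(s)}\,\pi(s).$$

The term $s=0$ is $o(1)$. For the others, $\|\hat r\|_2=O(N^{-1/2})$ and $\mathbb E\sum_{s\neq0}|r(s)|^4=O(N^{-3})$. Parseval's identity gives

$$\|\pi\|_4^4\le N^2\|\pi\|_2^2\le N^3\sup_\theta\Big|\sum_ku_ke^{\mathrm ik\theta}\Big|^2\le N^5\,\Omega(\hat d).$$

By Hölder's inequality, $\delta_0\le O_P(1)\,\Omega(\hat d)^{1/4}+o(1)$ with probability tending to one. Hence $\liminf\mathbb E\,\Omega(\hat d)>0$. ∎

## APPENDIX E
## PROOF OF THEOREM 4

### A. The algorithm

Adding independent noise and rescaling lowers $p$. We may therefore assume $\lambda=\lambda_c+\epsilon$ with $0<\epsilon<1/4$. Then $p=O(N^{\epsilon/2})$ and $T_{kk}=o(1)$. Put $\rho=p\sqrt m/N$. By Hoeffding's inequality, $|r(s)|\prec\rho$ for $s\ne0$, and $\max_{s\neq0}|r(s)|\le\rho\log N$ with probability tending to one.

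*Step 1: a nearly rank-one matrix.* By the large sieve, $\|\sum_ja(\phi_j)a(\phi_j)^H\|$ is at most a constant times the largest number of the $\phi_j$ in an arc of length $1/N$. For the source angles this number is $\prec1$, so $\|T\|\prec p$.

For the differences $\theta_i-\theta_{i'}$, $i\neq i'$, the number is $\prec1+m^2/N$. To see this, fix an arc and reveal the angles one at a time. The increments of the count are $\prec1$ and have conditional means $O(m/N)$. The Burkholder–Rosenthal inequality gives the bound, and $O(N)$ arcs suffice.

Let $J_{kl}=|r(k-l)|^2$ for $k\ne l$, with zero diagonal. Then

$$J=\rho^2\mathbf 1\mathbf 1^T+\frac{N\rho^2}m\sum_{i\ne i'}a(\theta_i-\theta_{i'})a(\theta_i-\theta_{i'})^H-m\rho^2I,$$

so $\|J-\rho^2\mathbf 1\mathbf 1^T\|\prec N\rho^2(1/m+m/N)$.

For $s\le N/2$, define

$$[H*_sH']_{kl}=H_{kl}\overline{H'_{k+s,l+s}},\qquad k,l\le N-s.$$

Let $\Gamma^\circ$ be $\Gamma$ with its diagonal removed, and put $g_k^{(s)}=d_k\bar d_{k+s}$. The entries of $\Gamma^\circ*_s\Gamma^\circ$ are $g_k^{(s)}\bar g_l^{(s)}J_{kl}$. This matrix therefore differs from $\rho^2g^{(s)}g^{(s)H}$, in norm, by $N\rho^2$ times a small quantity. We now estimate it to the same accuracy.

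*Step 2: the case $\alpha\le1/2$.* Here $p\asymp N^{\epsilon/2}$. Let $S$ be the sample covariance. Bounding its signal, cross and noise terms by standard Gaussian matrix norm estimates gives

$$\|S-I-\Gamma\|\prec p\sqrt{m/n}+\sqrt p+1=O(\sqrt p).$$

The best rank-$m$ approximation of $S-I$ thus has Frobenius error $\prec\sqrt{mp}=N\rho/\sqrt p$. Remove its diagonal and clip its entries at modulus $\rho\log N$, obtaining $H$. With probability tending to one, these operations do not increase the error, now measured against $\Gamma^\circ$. On that event,

$$\|H*_sH-\Gamma^\circ*_s\Gamma^\circ\|_F\prec N\rho^2/\sqrt p .$$

*Step 3: the case $\alpha>1/2$.* Here $N\rho^2\asymp N^{-1/2+\epsilon}$. We use the masked covariance bound [24], [25]. If $S$ is formed from order $N$ samples of $\mathcal{CN}(0,C)$ in dimension at most $N$, and $H$ is a fixed Hermitian matrix, then

$$\|H\circ(S-C)\|\prec N^{-1/2}\|C\|\max_k\|He_k\|. \tag{16}$$

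In the complex case this follows from the matrix Rosenthal inequality [25]. Indeed, $Z=H\circ xx^H$ satisfies $\|Z\|\le\|x\|_\infty^2\|H\|$, and

$$\mathbb EZ^2=C\circ\big(H\operatorname{diag}(C)H\big)+(H\circ C)^2$$

has norm at most $2\|C\|^2\max_k\|He_k\|^2$.

Let $H,H'$ be the off-diagonal parts of the sample covariances of two halves of the data. The columns of $H$, $H'$ and $\Gamma^\circ$ have norm $\prec1$, and $\|I+\Gamma\|\prec N^{\epsilon/2}$. Apply (16) conditionally to $H*_s(H'-\Gamma^\circ)$ and to $(H-\Gamma^\circ)*_s\Gamma^\circ$. This gives

$$\|H*_sH'-\Gamma^\circ*_s\Gamma^\circ\|\prec N^{-1/2+\epsilon/2}.$$

*Step 4: recovery of the gains.* In either case, for each power of two $s\le N/2$, take the top eigenvector of the estimated matrix. Project its entries onto the unit circle, and call the result $\hat g^{(s)}$. By the Davis–Kahan theorem, there are $\delta>0$ and phases $\phi_s$ such that, with probability tending to one,

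$$\frac1N\sum_k|\hat g_k^{(s)}-\phi_sg_k^{(s)}|\le N^{-\delta}\quad\text{for all these }s.$$

Successively rotate $\hat g^{(2s)}$ so that its inner product with $(\hat g_k^{(s)}\hat g_{k+s}^{(s)})_k$ is positive. Since $g_k^{(2s)}=g_k^{(s)}g_{k+s}^{(s)}$, we then have $\phi_{2s}=\phi_s^2+O(N^{-\delta})$.

Choose real arguments $\vartheta_s$ of $\phi_s$ with $\vartheta_{2s}=2\vartheta_s+O(N^{-\delta})$. Put $\omega=-\vartheta_{s_{\max}}/s_{\max}$. Summing a geometric series gives $\vartheta_s=-\omega s+O(N^{-\delta})$. Thus every $\hat g_k^{(s)}$ estimates $d_k'\bar d_{k+s}'$ with average error $O(N^{-\delta})$, where $d_k'=d_ke^{\mathrm i\omega k}$.

Pick $k_0$ uniformly and set $\hat d_{k_0}=1$. Reach each $k$ from $k_0$ in $O(\log N)$ monotone steps, using the greedy expansion of $|k-k_0|$ in the available powers of two. Along the path, multiply by $\overline{\hat g^{(s)}}$ for a step to the right and by $\hat g^{(s)}$ for a step to the left, evaluated at the left endpoint. For fixed $k-k_0$, the position of each step is a translate of $k_0$. So the average of $|\hat d_k-d_k'\bar d_{k_0}'|$ over $(k_0,k)$ is $O(N^{-\delta}\log N)$. Hence $\Omega(\hat d)\to1$ in probability. ∎

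### B. The low-degree bound

We use [18, Thm. 2.2] in the following form. Suppose a real random vector $z$ is observed in independent standard Gaussian noise, and $\chi$ is a real target. Polynomials of degree at most $\mathsf D$ have mean-square error at least

$$\mathbb E\chi^2-\sum_{r\le\mathsf D}\|\mathsf K_r\|^2/r!,$$

where $\mathsf K_r$ is the tensor of joint cumulants $\operatorname{cum}(\chi,z_{i_1},\dots,z_{i_r})$. A target that is not a function of $z$ is handled by conditioning on $z$. For a complex target, add the bounds for its real and imaginary parts.

Take $\chi=\chi_{\mathbf k}$, which has mean zero. Let $z$ consist of $\sqrt2$ times the real and imaginary parts of the variables $d_ks_k(j)$. Passing to these variables and their conjugates is a unitary change of coordinates. Given the gains and angles, they are circular Gaussian and independent across $j$.

By the law of total cumulance, only even orders $r=2\ell$ contribute. There are $\binom{2\ell}{\ell}$ contributing conjugation patterns. Each is a sum over $\ell!$ pairings in which paired variables share a snapshot. The triangle inequality gives

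$$\frac{\|\mathsf K_{2\ell}\|^2}{(2\ell)!}\le n^\ell\sum_{e_1,\dots,e_\ell}\big|\operatorname{cum}(\chi_{\mathbf k},\Gamma_{e_1},\dots,\Gamma_{e_\ell})\big|^2, \tag{17}$$

where each $e=(k,l)$ is now a directed edge between sensors.

Expand

$$\Gamma_{kl}=\frac pN\sum_id_k\bar d_le^{\mathrm i(k-l)\theta_i}.$$

Group the terms by the partition $\pi$ of the $\ell$ edges according to equal source index. Each $\pi$ contributes at most $m^{|\pi|}$ equal cumulants. These are cumulants of $\ell+1$ unit-modulus variables, so each has modulus at most $(2\ell)^{O(\ell)}$.

Adjoin the edges $(k_1,k_3)$ and $(k_2,k_4)$ as one more class. A nonzero cumulant requires three conditions:

1. No edge is a loop, since a loop gives a constant variable.
2. Each sensor has equal in-degree and out-degree, and the lags $k-l$ sum to zero in each class. This follows from rotation invariance of each $d_k$ and each $\theta_i$.
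3. The edges cannot be split into two families sharing neither a sensor nor a class, since such families are independent.

By conditions 1 and 2, each class has at least two edges, so $|\pi|\le\ell/2$.

We count the admissible choices of $(\mathbf k,e_1,\dots,e_\ell)$. By condition 2, some permutation $\tau$ of the $\ell+2$ edges satisfies $\operatorname{head}(e)=\operatorname{tail}(\tau e)$. Choose one with the fewest cycles. Different cycles then share no sensor, since otherwise they could be merged.

Given $\tau$, the $\ell+2$ tails determine all edges and satisfy $|\pi|+1$ linear lag equations. A linear dependence among these equations is a function on edges that is constant on classes and on cycles. By condition 3 it is constant. The system therefore has rank $|\pi|$, and the number of choices is at most

$$(\ell+2)!\,N^{\ell+2-|\pi|}.$$

There are at most $\ell^\ell$ partitions, and $|\mathcal K|\asymp N^3$. Applying the Cauchy–Schwarz inequality over partitions, the average of (17) over $\mathcal K$ is at most

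$$(2\ell)^{O(\ell)}\Big(\frac{np^2}{N^2}\Big)^\ell N^{\ell-1}\max_{1\le j\le\ell/2}\Big(\frac{m^2}N\Big)^j\le\frac1N\left[\frac{(2\ell)^{O(1)}\,\Lambda}{\min(m,\sqrt N)}\right]^\ell .$$

If $\lambda<\lambda_c$ and $\delta$ is small enough, the bracket is at most $1/2$ for all $\ell\le N^\delta$ and all large $N$. The sum over $\ell\ge1$ is then $O(1/N)$. ∎

## REFERENCES

[1] L. Yang, M. R. McKay, and R. Couillet, "High-dimensional MVDR beamforming: Optimized solutions based on spiked random matrix models," *IEEE Trans. Signal Process.*, vol. 66, no. 7, pp. 1933–1947, 2018.

[2] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, 1969.

[3] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[4] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statistica Sinica*, vol. 17, 2007.

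[5] S. A. Vorobyov, A. B. Gershman, and Z.-Q. Luo, "Robust adaptive beamforming using worst-case performance optimization: A solution to the signal mismatch problem," *IEEE Trans. Signal Process.*, vol. 51, 2003.

[6] J. Li, P. Stoica, and Z. Wang, "On robust Capon beamforming and diagonal loading," *IEEE Trans. Signal Process.*, vol. 51, 2003.

[7] A. Paulraj and T. Kailath, "Direction of arrival estimation by eigenstructure methods with unknown sensor gain and phase," in *Proc. IEEE ICASSP*, 1985.

[8] M. H. Wieringa, "An investigation of the telescope based calibration methods 'redundancy' and 'self-cal'," *Exp. Astron.*, vol. 2, 1992.

[9] A. Weiss and A. Yeredor, "Asymptotically optimal blind calibration of uniform linear sensor arrays for narrowband Gaussian signals," arXiv:2008.13091.

[10] Y. C. Eldar, W. Liao, and S. Tang, "Sensor calibration for off-the-grid spectral estimation," arXiv:1707.03378.

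[11] Y. Li, K. Lee, and Y. Bresler, "Blind gain and phase calibration via sparse spectral methods," arXiv:1712.00111.

[12] C. Schülke, F. Caltagirone, and L. Zdeborová, "Blind sensor calibration using approximate message passing," arXiv:1406.5903.

[13] M. Gabrié, J. Barbier, F. Krzakala, and L. Zdeborová, "Blind calibration for compressed sensing: State evolution and an online algorithm," arXiv:1910.00285.

[14] L. Miolane, "Fundamental limits of low-rank matrix estimation: The non-symmetric case," arXiv:1702.00473.

[15] G. Reeves, "Information-theoretic limits for the matrix tensor product," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[16] K. Y. Yang, T. L. H. Wee, and Z. Fan, "Asymptotic mutual information in quadratic estimation problems over compact groups," arXiv:2404.10169.

[17] Y. Deshpande and A. Montanari, "Information-theoretically optimal sparse PCA," in *Proc. IEEE ISIT*, 2014.

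[18] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, vol. 50, 2022, arXiv:2008.02269.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[20] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[21] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[22] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.*, vol. 8, 1974.

[23] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[24] E. Levina and R. Vershynin, "Partial estimation of covariance matrices," *Probab. Theory Related Fields*, vol. 153, 2012.

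[25] R. Y. Chen, A. Gittens, and J. A. Tropp, "The masked sample covariance estimator: An analysis using matrix concentration inequalities," *Inf. Inference*, vol. 1, 2012.
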